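# Polynomial-time computation of robustly unique generalized open-loop Nash equilibria in linear-quadratic difference games of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of generalized open-loop Nash equilibria in finite-horizon linear-quadratic difference games with coupled affine inequality constraints. Each player's problem is convex, and the number of players and the stage dimensions are fixed. We give an exact algorithm that decides existence and lists all equilibria. Its running time is polynomial in the input length, in $1/\varepsilon$, and in the largest number of equilibria that can appear when states and co-states pass between stages with relative distortion $\varepsilon$.

We then show that robust uniqueness implies tractability for generic time-invariant data with at least two players, each having fewer constraints than controls. If uniqueness, for all linear terms and constraint offsets, survives stagewise changes of size $\delta$ in the cost weights, then the running time is polynomial in the input length and $1/\delta$. Neither monotonicity nor stability is assumed. The algorithm also solves linear complementarity problems of bounded off-diagonal rank whose P-property survives small relative changes of the entries. Finally, it solves a network flow game with heterogeneous players and proportional terminal weights.

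## I. Introduction

Linear-quadratic (LQ) difference games with inequality constraints model agents who share a dynamical system and limited resources. Their open-loop equilibria were studied in [2] under a decoupling assumption and in [3] under a potential structure. Mohapatra and Reddy [1] removed both restrictions. They characterized generalized open-loop Nash equilibria (GOLNE) by a linear complementarity system, and reformulated it as a linear complementarity problem (LCP) whose size grows with the horizon. An infinite-horizon counterpart appears in [4].

This characterization does not say whether the equilibria can be computed efficiently. Methods with guarantees, such as [5], [6], rely on monotonicity. Beyond monotonicity, the known interior-point bounds depend polynomially on the handicap of the LCP matrix [8], [10], or on its handicap after the best rescaling [9]. The handicap can be exponentially large even for a P-matrix, that is, even when the solution is always unique. Gärtner and Sprecher [11] solved tridiagonal and Hessenberg P-matrix problems in polynomial time and asked about larger bandwidth. The matrix in [1] is in general not even banded.

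*Contributions.* Throughout, the players' problems are convex and the stage dimensions and the number of players are fixed.

1. Theorem 1 gives an algorithm that lists all GOLNE in time polynomial in the input length, $1/\varepsilon$, and the number of equilibria under $\varepsilon$-distortions. Proposition 1 shows that $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ unless NP = RP.
2. Theorem 2 treats generic time-invariant data with at least two players, each having fewer constraints than controls. If the game and its neighbors with $\delta$-perturbed cost weights have unique equilibria for all linear terms and offsets, then the running time is polynomial in the input length and $1/\delta$.
3. Theorem 3 solves LCPs of bounded off-diagonal rank, including that of [1], when the P-property has an inverse-polynomial entrywise relative margin. This answers the fixed-bandwidth question of [11] for such matrices.
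4. Theorem 4 solves the network flow game of [1] in polynomial time, with no margin assumption, when its terminal weights are proportional to its running weights.

*Novelty and differences with previous literature.* Dynamic programming on a fixed grid yields approximate equilibria of games on trees [14]. Refining only the cells used by the current solution is the idea of coarse-to-fine dynamic programming [12] and abstraction refinement [13], and we borrow it. Our contribution lies in two arguments. The first shows that a long run of the algorithm produces many exact solutions of one slightly distorted system. The second uses convexity in an exterior power to replace distortions by perturbations of the cost weights. It is in the spirit of Franks' lemma [15], although the available perturbations here are structured.

Section II introduces the game, Section III contains the main results, Section IV treats the network flow game, and Section V concludes.

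*Notation.* A prime denotes transposition, $\Lambda^nX$ is the matrix of $n\times n$ minors of $X$, and $0\le a\perp b\ge0$ denotes complementarity. The letter $\Delta$ denotes the difference between two solutions. Data are rational, $L$ is the input length, and time means bit operations.

A P-matrix $\mathsf M$ is one whose principal minors are all positive. Each of the following is equivalent to this property [7, Sec. 3.3]:

- every $z\ne0$ has an index $j$ with $z_j(\mathsf Mz)_j>0$;
- the LCP $0\le z\perp \mathsf Mz+\mathsf q\ge0$ has at most one solution for every $\mathsf q$;
- this LCP has exactly one solution for every $\mathsf q$.

## II. Dynamic game with coupled constraints

At stages $k=0,\dots,K-1$, player $i\in\{1,\dots,N\}$ chooses $u^i_k\in\mathbb R^{m_i}$. We write $u_k$ for the joint control. The state $x_k\in\mathbb R^n$ starts at a given $x_0$, and
$$x_{k+1}=A_kx_k+\sum_iB^i_ku^i_k,\qquad w^i_k:=M^i_kx_k+N^i_ku_k+r^i_k\ge0, \tag{1}$$
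with $w^i_k\in\mathbb R^{c_i}$. Player $i$ minimizes
$$J^i=\sum_{k=0}^{K}\Big(\tfrac12x_k'Q^i_kx_k+p^{i\prime}_kx_k\Big)+\tfrac12\sum_{k=0}^{K-1}\sum_ju^{j\prime}_kR^{ij}_ku^j_k,$$
where the weights are symmetric. The numbers $n$, $N$, $m=\sum_i m_i$ and $c=\sum_i c_i$ are fixed.

A GOLNE is a profile in which each player's control sequence minimizes $J^i$ subject to the dynamics and to $w^i_k\ge0$ for all $k$, given the others' controls. A shared constraint is listed for every player. This is the convention underlying the optimality conditions of [1].

**Assumption 1.** Each $R^{ii}_k$ is positive definite, and each $J^i$ is convex in player $i$'s control sequence.

This assumption holds throughout. Since the constraints are affine, the Karush–Kuhn–Tucker (KKT) conditions are necessary and sufficient. Thus the GOLNE are the control parts of the solutions of the system called LCS1 in [1]. It consists of (1), the condition $\lambda^i_K=Q^i_Kx_K+p^i_K$, and
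$$\begin{aligned}
&R^{ii}_ku^i_k+B^{i\prime}_k\lambda^i_{k+1}-[N^i_k]_i'\mu^i_k=0,\\
&\lambda^i_k=Q^i_kx_k+p^i_k+A_k'\lambda^i_{k+1}-M^{i\prime}_k\mu^i_k,\\
&0\le\mu^i_k\perp w^i_k\ge0 .
\end{aligned}\tag{2}$$
Here $[N^i_k]_i$ is the block multiplying $u^i_k$. Stages $k-1$ and $k$ interact only through
$$y_k=\mathrm{col}\{x_k,\lambda^1_k,\dots,\lambda^N_k\}\in\mathbb R^D,\qquad D=n(N+1).$$

**Definition 1.** Let $0<\varepsilon\le1$. An *$\varepsilon$-distortion* is a map $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$ whose difference quotients lie in $[(1+\varepsilon)^{-1},1+\varepsilon]$.

In a *distorted LCS1*, for $0<k<K$, stage $k-1$ uses $y_k$ and stage $k$ uses $\varphi_k(y_k)$. The map $\varphi_k$ applies an $\varepsilon$-distortion to each coordinate. We let $\mathcal N_\varepsilon$ be the supremum, over all such systems, of the number of distinct control profiles among the solutions.

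**Definition 2.** The game is *$\delta$-robustly unique* if LCS1 has at most one solution, for all $p^i_k$ and $r^i_k$, whenever the weights $Q^i_k,R^{ii}_k$ with $k<K$ are replaced by symmetric matrices within $\delta$ of them entrywise.

**Remark 1.** If each $[N^i_k]_i$ has full row rank, the controls determine the multipliers by backward recursion. If the perturbed games also satisfy Assumption 1, then Definition 2 says exactly that each of them has at most one GOLNE.

## III. Computation of generalized open-loop Nash equilibria

### A. Adaptive refinement

We describe the algorithm in a form that serves all our applications.

A *chain* consists of sets $\mathcal C_1,\dots,\mathcal C_T$ of triples $(a_j,h_j,b_j)$ of vectors, where $a_1$ and $b_T$ are absent. Each $\mathcal C_j$ is a union of projections of explicitly given rational polyhedra, and each projection has dimension at most $d$.

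A *solution* picks a triple from each set with $a_{j+1}=b_j$. Its *output* is $(h_1,\dots,h_T)$. A distorted solution satisfies $a_{j+1}=\varphi_j(b_j)$ instead, and $\mathcal N_\varepsilon$ is the supremum of the number of distinct outputs for one choice of $\varepsilon$-distortions. Matching entries of $b_j$ and $a_{j+1}$ count as one *shared coordinate*. Let $e$ be the total number of shared and output coordinates.

The solution set is a finite union of projected polyhedra. By [16, Ch. 10], there is a $\beta$, polynomial in $L$, such that each nonempty one contains a point with all coordinates in
$$\Gamma=\{a/b:\ a,b\in\mathbb Z,\ |a|\le2^\beta,\ 1\le b\le2^\beta\}.$$

Each coordinate carries a family of disjoint *cells*, initially the single interval $[-2^{\beta+1},2^{\beta+1})$. A cell is *refined* as follows.

- An interval longer than $2^{-2\beta}$ is replaced by its two half-open halves.
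- An interval of length $2^{-2\beta}$ contains at most one element of $\Gamma$. It is replaced by that singleton, found by continued fractions, or deleted if there is none.
- A singleton is left unchanged.

The cells therefore always cover $\Gamma$.

A *selection* picks one cell for each coordinate. It is *consistent* if every $\mathcal C_j$ has a point in the selected cells. Its *label* is the tuple of its cells on the output coordinates.

**Algorithm 1.** While there is a consistent selection whose label has not been recorded, take one, record its label, and refine all its cells. Then return the recorded labels that consist of singletons.

**Lemma 1.** *If $\mathcal N_\varepsilon<\infty$, Algorithm 1 stops in time $(L(1+\mathcal N_\varepsilon)/\varepsilon)^{O(d+1)}$. Its list contains the output of every solution.*

*Proof.* *Step 1: few rounds conflict.* Consider the first $R$ rounds, together with a fictitious round 0 whose cells are all $\{0\}$. Say that two rounds *conflict* if, for some coordinate, their cells $I,I'$ satisfy
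$$\max(|I|,|I'|)>\tfrac\varepsilon4\operatorname{dist}(I,I').$$
Direct the conflict toward the round with the longer cell, breaking ties arbitrarily.

Fix a round, a coordinate, and the selected cell $I'$. Intervals of one length $\ell\ge|I'|$ belong to a common grid. At most $8/\varepsilon+3$ of them lie at distance less than $4\ell/\varepsilon$ from $I'$. There are $3\beta+3$ possible lengths. Each interval is selected at most once for this coordinate, since it is then replaced. So every out-degree is at most
$$g=33e(\beta+1)/\varepsilon .$$

At most $g$ rounds conflict with round 0, and we discard them. Every subgraph of the remaining conflict graph has average degree at most $2g$. Greedy selection therefore gives a set $\mathcal I$ of at least $(R-g)/(2g+1)$ rounds that conflict neither with each other nor with round 0.

*Step 2: these rounds solve one distorted chain.* For each round in $\mathcal I$, choose triples that witness consistency. Fix a shared coordinate. The round assigns it two values, $b$ from the left set and $a$ from the right set, both in one cell $I$. For another round of $\mathcal I$, or for round 0, with values $\tilde a,\tilde b\in\tilde I$, we have
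$$|(a-b)-(\tilde a-\tilde b)|\le|I|+|\tilde I|\le\tfrac\varepsilon2|b-\tilde b|.$$
Hence $a-b$ is a well-defined $\varepsilon/2$-Lipschitz function of $b$ that vanishes at 0. Extend it to $\mathbb R$ with the same constant and add the identity. The result is an $\varepsilon$-distortion.

Doing this for every shared coordinate makes all rounds of $\mathcal I$ solutions of the same distorted chain. Their labels differ, and distinct cells of nonconflicting rounds are at positive distance. So their outputs differ. Thus $|\mathcal I|\le\mathcal N_\varepsilon$, and
$$R\le g+(2g+1)\mathcal N_\varepsilon .$$

*Step 3: completeness.* The identity is a distortion, so the undistorted chain has finitely many outputs. The output is therefore constant on each polyhedron of solutions, and every output is attained by a solution with coordinates in $\Gamma$.

At termination, the cells containing that solution form a consistent selection, so its label has been recorded. A recorded interval is no longer a cell. Hence this label consists of singletons and equals the output.

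*Step 4: cost of a round.* Each coordinate has at most $R+1$ cells. Their endpoints define $O(eR)$ hyperplanes, so a convex set of dimension $d$ meets at most $(eR+1)^{O(d)}$ products of cells. For each $\mathcal C_j$, these products can be listed by adding one coordinate at a time and testing feasibility by linear programming.

Consistent selections are then paths in a layered graph. Depth-first search over the output coordinates lists their labels with polynomial delay. At most $R+1$ labels are needed to find an unrecorded one or to show that none exists. ∎

The algorithm does not need to know $\varepsilon$, so its bound holds for all $\varepsilon$ at once.

**Theorem 1.** *If $\mathcal N_\varepsilon<\infty$, then one can decide whether a GOLNE exists, and list all GOLNE exactly, in time*
$$\big(L(1+\mathcal N_\varepsilon)/\varepsilon\big)^{O(nN+m)} .$$

*Proof.* Let $\mathcal C_{k+1}$ consist of the triples $(y_k,u_k,y_{k+1})$ that satisfy the equations of stage $k$ for some $\mu_k$. In the first and last sets, impose the boundary conditions and project out $y_0$ and $y_K$. Each set is a union of $2^c$ projected polyhedra, with $d\le2D+m$. Apply Lemma 1.

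For each returned control profile, the states and slacks are determined. The remaining conditions of LCS1 are then linear in $(\lambda,\mu)$ and can be checked by linear programming. ∎

**Remark 2.** Shared constraints often produce a continuum of GOLNE, and then $\mathcal N_\varepsilon=\infty$. One may add stagewise linear equations on the multipliers, such as Rosen's normalization [18]. The theorem then applies to the selected equilibria.

**Proposition 1.** *Unless NP = RP, no algorithm decides existence in time polynomial in $L$, $\mathcal N_\varepsilon$ and $\log(1/\varepsilon)$, even for two players with scalar state and controls.*

*Proof.* Take a Subset Sum instance with positive integers $\alpha_0,\dots,\alpha_{K-2}$ and target $\tau\ge1$, and put $\alpha_{K-1}=0$. Let $x_0=0$, $x_{k+1}=x_k+\alpha_ku^2_k$ and $J^i=\frac12\sum_k(u^i_k)^2$.

Player 2 has the constraints $u^2_k\ge u^1_k$. Player 1 has $u^1_k\ge2u^2_k-1$ for $k<K-1$, and the two constraints $u^1_k\ge2u^2_k\pm(x_k-\tau)$ at the last stage.

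Player 1 does not move the state, and $\lambda^2=0$. So (2) gives $u^2_k=\max(0,u^1_k)$. For $k<K-1$ it gives $u^1_k=\max(0,2u^2_k-1)$, so $u^1_k=u^2_k\in\{0,1\}$. At the last stage it gives $u^1_k=\max(0,2u^2_k+|x_k-\tau|)$, which forces zero controls and $x_{K-1}=\tau$. Thus GOLNE correspond to subsets with sum $\tau$.

The same reasoning applies to a distorted system. There the final state is within a factor $(1+\varepsilon)^K$ of the subset sum. For $\varepsilon=1/(4K\tau)$, integrality forces that sum to equal $\tau$. Hence $\mathcal N_\varepsilon$ is at most the number of solutions of the instance.

The standard reduction from SAT to Subset Sum is parsimonious. The supposed algorithm would therefore decide satisfiability of formulas with at most one solution, which implies NP = RP [17]. ∎

### B. Main result: robust uniqueness

Distorted co-states need not come from any game. We now give a condition that refers only to nearby games.

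Call the game *time-invariant* if its *plant* $(A,B^i,M^i,N^i,Q^i,R^{ii})_i$ is the same at all stages $k<K$. The initial state, the terminal weights and the sequences $p^i_k,r^i_k$ remain arbitrary.

**Theorem 2.** *Let $N\ge2$ and $c_i<m_i$ for all $i$. There are an exponent $\kappa$ and a nonzero polynomial $\mathcal D$ in the entries of the plant, both depending only on the dimensions, with the following property.*

*For each plant with $\mathcal D\ne0$ there is a constant $C$ such that every $\delta$-robustly unique time-invariant game with this plant, where $0<\delta\le1$, has exactly one GOLNE. It can be computed exactly in time $C(L/\delta)^\kappa$, for every horizon.*

We prepare the proof with a determinant formula and two lemmas. Assume that $A$ is invertible.

Perturb each weight $Q^i$ and $R^{ii}$ at stage $k$ by $\sum_v t_v\,vv'$, where $v$ ranges over the unit vectors and the sums of two distinct unit vectors. Collect these parameters in $t_k$. The matrices $vv'$ span the symmetric matrices. If all parameters are at most $\delta'=\delta/(n+m)$ in absolute value, the perturbation is allowed by Definition 2.

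Two complementary pairs satisfy $\Delta\mu_j\Delta w_j\le0$. Hence $\Delta\mu=\theta s$ and $\Delta w=-(I-\theta)s$, where $s=\Delta\mu-\Delta w$ and $\theta$ is diagonal with entries in $[0,1]$. Dropping the symbol $\Delta$, the difference of two solutions of stage $k$ satisfies
$$\begin{aligned}
x_k&=A^{-1}\Big(x_{k+1}-\sum_iB^iu^i_k\Big),\\
\lambda^i_k&=Q^i(t_k)x_k+A'\lambda^i_{k+1}-M^{i\prime}\theta^i_ks^i_k,\\
0&=R^{ii}(t_k)u^i_k+B^{i\prime}\lambda^i_{k+1}-[N^i]_i'\theta^i_ks^i_k,\\
0&=(I-\theta^i_k)s^i_k+M^ix_k+N^iu_k .
\end{aligned}$$
Substitute the first equation into the others and put $z_k=\mathrm{col}\{u_k,s_k\}$. This gives
$$\begin{bmatrix}0\\y_k\end{bmatrix}=\begin{bmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{bmatrix}\begin{bmatrix}z_k\\y_{k+1}\end{bmatrix},\qquad S=S(\theta_k,t_k). \tag{3}$$

Let $P(\theta_k,t_k)$ be the matrix of those minors of $S$ that border $S_{11}$ by $n$ further rows and columns. When $S_{11}$ is invertible,
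$$P=\det S_{11}\cdot\Lambda^n(S_{22}-S_{21}S_{11}^{-1}S_{12}).$$
Each scalar parameter in $\theta_k$ or $t_k$ enters $S$ affinely, with a coefficient of rank at most one. So $P$ is *multi-affine*, meaning affine in each parameter separately.

The boundary conditions for differences are $y_K=G_Kx_K$ and $G_0y_0=0$, where $G_K=\mathrm{col}\{I,Q^1_K,\dots,Q^N_K\}$ and $G_0=[I\ \ 0]$. Suppose also that $y_k$ is multiplied by a diagonal matrix $\Theta_k$ before it passes to stage $k-1$, with $\Theta_0=I$. Then (3) and the boundary conditions form a square linear system in $(z_{K-1},\dots,z_0,x_K)$. Its determinant is
$$\Phi(\theta,t,\Theta)=\Lambda^nG_0\;\prod_{k=0}^{K-1}\big[\Lambda^n\Theta_k\;P(\theta_k,t_k)\big]\;\Lambda^nG_K . \tag{4}$$

To see this, note that the block of the system belonging to $z$ is block triangular, with diagonal blocks $S_{11}$. If these are invertible, (4) follows from a Schur complement and the Cauchy–Binet formula. They are invertible at $\theta=0$, $t=0$, and both sides are polynomials. So (4) holds for all parameters.

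**Lemma 2.** *If the game is $\delta$-robustly unique, then LCS1 has exactly one solution. Moreover, $\Phi(\theta,t,I)$ has one strict sign for all $\theta$ with entries in $[0,1]$ and all $\|t\|_\infty\le\delta'$.*

*Proof.* Fix $t$. Take $u=0$, $\lambda=0$, $\mu=0$, and the resulting states. Choose $p$ so that the co-state equations hold, and $r$ so that $w>0$. This is a solution of LCS1.

If $\Phi(0,t,I)=0$, adding a small null vector gives a second solution. Hence $\Phi(0,t,I)\neq0$, and by continuity its sign does not depend on $t$.

The linear equations of LCS1 thus have a unique solution for each $\mu$, and $w=\mathsf M(t)\mu+\mathsf q$. Varying $r$ produces every $\mathsf q$. So $\mathsf M(t)$ is a P-matrix, which also gives existence. Eliminating $(u,x_K)$ yields
$$\Phi(\theta,t,I)=\Phi(0,t,I)\det\big(I-\theta+\mathsf M(t)\theta\big).$$
The last factor is a convex combination of principal minors of $\mathsf M(t)$, the empty minor being 1. It is therefore positive. ∎

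A *word* $\sigma$ is a finite sequence of diagonal $0$–$1$ matrices of order $c$. Put
$$W_\sigma(t)=P(\sigma_1,t_1)\cdots P(\sigma_{|\sigma|},t_{|\sigma|}).$$

**Lemma 3.** *Let $N\ge2$ and $c_i<m_i$. There are an integer $\ell$ and a nonzero polynomial $\mathcal D$ such that, if $\mathcal D\neq0$, then $A$ is invertible and, for every word with $\ell\le|\sigma|<2\ell$, the matrices $W_\sigma(t)$ span all square matrices of order $\binom Dn$.*

*Proof.* For one word, spanning means that the coefficients of the polynomial $W_\sigma(t)$ have full rank. This is the nonvanishing of a Gram determinant, which is a polynomial in the plant and $1/\det A$. Multiply these determinants over the words, and then by a large power of $\det A$, to obtain $\mathcal D$. It remains to find one plant, and one $\ell$, for which all the words span.

Let $A$ be a cyclic permutation matrix of order $n$. Take $Q^i=0$, $R^{ii}=I$ and $M^i=0$. Let player $i$'s constraints be bounds on its first $c_i$ controls. Let $B^i$ vanish except for its last column, which is the unit vector $e_1$. That last control is unconstrained because $c_i<m_i$.

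Perturb only the state weights, to $\tilde Q^i$, and the weights of the last controls, to $1+t_i$. For every $\theta$ we obtain
$$P=\prod_i(1+t_i)\cdot\Lambda^n(ZT_0U).$$
Here $T_0$ applies $A^{-1}=A'$ to $x$ and to every $\lambda^i$. The map $U$ adds $\sum_i(1+t_i)^{-1}e_1e_1'\lambda^i$ to $x$, and $Z$ adds $\tilde Q^ix$ to $\lambda^i$. A linear span is closed, so after dividing by the scalar factor we may also let any $t_i\to\infty$.

Write $E(p,q)$ for the matrix unit in row $p$ and column $q$. Since $T_0^n=I$, a block of $n$ stages can produce the identity. It can also produce $\Lambda^n(I+X)$ for each of the following rank-one matrices $X$:

- $E(x_a,\lambda^i_a)$, for any $a$ and $i$;
- the map that sends $x$ to $vv'x$ in the $\lambda^i$ block, for any $i$ and any of the vectors $v$ above.

For rank-one $X$ we have $\Lambda^n(I+X)=I+\rho(X)$, where $\rho$ is the Lie algebra representation on the $n$th exterior power. So for a large multiple $\ell$ of $n$, the span contains the unital associative algebra generated by these $\rho(X)$.

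Let $\mathfrak g$ be the Lie algebra generated by the matrices $X$. It contains $E(x_a,\lambda^i_a)$ and $E(\lambda^i_a,x_a)$. Taking brackets and using $N\ge2$, it contains
$$H=E(\lambda^1_a,\lambda^1_a)-E(\lambda^2_a,\lambda^2_a).$$
For $b\ne a$ it also contains $Y=E(\lambda^1_a,x_b)+E(\lambda^1_b,x_a)$, and hence $[H,Y]=E(\lambda^1_a,x_b)$.

These matrix units form a strongly connected directed graph on the $D$ coordinates, so $\mathfrak g=\mathfrak{sl}_D$. The representation $\rho$ of $\mathfrak{sl}_D$ is absolutely irreducible. By Burnside's theorem, it generates the full matrix algebra. Longer words also span, because the extra factors can be chosen invertible. ∎

*Proof of Theorem 2.* Existence and uniqueness follow from Lemma 2. If $K<\ell$, enumerate the boundedly many active sets. Otherwise, by Theorem 1, it suffices to prove $\mathcal N_\varepsilon\le1$ for $\varepsilon=C_0^{-1}\delta^{\kappa_0}$, with $C_0$ depending on the plant and $\kappa_0$ only on the dimensions.

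The difference of two solutions of a distorted LCS1 solves the system with determinant $\Phi(\theta,0,\Theta)$. The entries of $\Theta$ are reciprocals of difference quotients of the distortions, so they lie within $\varepsilon$ of 1. We show that this determinant has the strict sign given by Lemma 2. Since it is multi-affine in $\theta$, we may assume that $\theta$ has $0$–$1$ entries.

Divide the horizon into blocks with lengths in $[\ell,2\ell)$. Consider a block with word $\sigma$ and with $q$ scalar parameters $t$. Its factor in (4), evaluated at $t=0$, equals $W_\sigma(0)+V$ with $\|V\|\le C_1\varepsilon$.

Write
$$W_\sigma(t)=\sum_{J\subseteq\{1,\dots,q\}}W_J\prod_{j\in J}t_j .$$
By Lemma 3, we can write $V=\sum_Jv_JW_J$ with $\sum_J|v_J|\le C_2\varepsilon$. There are finitely many words, so $C_1$ and $C_2$ depend only on the plant.

Let $\xi$ be uniformly distributed on $\{-1,1\}^q$. Orthogonality of the products $\prod_{j\in J}\xi_j$ gives
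$$W_\sigma(0)+V=\mathbb E\Big[\Big(1+\sum_Jv_J\,(\delta')^{-|J|}\prod_{j\in J}\xi_j\Big)\,W_\sigma(\delta'\xi)\Big]. \tag{5}$$
The scalar weights in (5) are positive when $C_2\varepsilon<(\delta')^q$. The number $q$ is bounded in terms of the dimensions, so this holds for an $\varepsilon$ of the stated form.

Substitute (5) into (4) for every block. This expresses $\Phi(\theta,0,\Theta)$ as a positive combination of values $\Phi(\theta,t,I)$ with $\|t\|_\infty\le\delta'$. By Lemma 2, these values all have the same strict sign. So the determinant is nonzero and the two solutions coincide. ∎

**Remark 3.** The spanning condition of Lemma 3 can be checked by linear algebra on the plant, independently of the horizon. The theorem assumes no bound on the sensitivity of the equilibrium to the data.

### C. The linear complementarity problem

The next result allows time-varying data and fully constrained players. Say that a matrix has *off-diagonal rank at most $d$* if every submatrix lying strictly above, or strictly below, the diagonal has rank at most $d$.

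**Theorem 3.** *Let $\mathsf M$ have off-diagonal rank at most $d$, and let $0<\varepsilon\le1$. Suppose that every $\tilde{\mathsf M}$ with $|\tilde{\mathsf M}_{ij}-\mathsf M_{ij}|\le\varepsilon|\mathsf M_{ij}|$ for all $i,j$ is a P-matrix. Then the LCP with data $(\mathsf M,\mathsf q)$ can be solved exactly in time $(L/\varepsilon)^{O(d+1)}$.*

*If the linear equations of LCS1 have a unique solution for each $\mu$, as in the reformulation of [1], then the resulting LCP matrix, ordered by stages, has off-diagonal rank at most $D+n+m$.*

*Proof.* Let $\nu$ be the order of $\mathsf M$. For $0\le j\le\nu$, define a linear map $z\mapsto s^j\in\mathbb R^\nu$ by
$$s^j_i=\sum_{l\le j}\mathsf M_{il}z_l\quad(i>j),\qquad s^j_i=\sum_{l>j}\mathsf M_{il}z_l\quad(i\le j).$$
Its range $V_j$ has dimension at most $2d$, and $V_0=V_\nu=\{0\}$.

Let $\mathcal C_j$ consist of the triples $(a,z_j,b)\in V_{j-1}\times\mathbb R\times V_j$ with
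$$b_i=a_i+\mathsf M_{ij}z_j\quad(i>j),\qquad a_i=b_i+\mathsf M_{ij}z_j\quad(i<j),$$
$$0\le z_j\perp w_j:=\mathsf q_j+a_j+\mathsf M_{jj}z_j+b_j\ge0 .$$
Subscripts on $a$ and $b$ denote components here. The outputs of this chain are the solutions of the LCP, and its polyhedra have dimension at most $4d+1$.

Take two solutions under the same $\varepsilon/(2\nu)$-distortions. Unrolling the recursions gives
$$\Delta w_i=\sum_l\gamma_{il}\mathsf M_{il}\Delta z_l,$$
where $\gamma_{il}$ is a product of fewer than $\nu$ difference quotients or their reciprocals. Thus $|\gamma_{il}-1|\le\varepsilon$, and $(\gamma_{il}\mathsf M_{il})$ is a P-matrix. Since $\Delta z_i\Delta w_i\le0$ for all $i$, we get $\Delta z=0$. Apply Lemma 1 and test the returned vectors.

For the second claim, use homogeneous data. Suppose that $\mu$ vanishes at all stages from $k$ on and that $y_k=0$. Continuing the solution by zero solves the same linear equations. By uniqueness, $w$ vanishes from stage $k$ on. Hence the block mapping earlier multipliers to later slacks factors through $y_k$ and has rank at most $D$. The same argument applies with earlier and later exchanged.

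Finally, the slacks of one stage depend only on $(x_k,u_k)$. A cut inside a stage therefore adds at most $n+m$ to the rank. ∎

**Remark 4.** The hypothesis of Theorem 3 does not bound the handicap, even after rescaling. Let $(\mathsf Mz)_1=z_1+2z_\nu$ and $(\mathsf Mz)_j=z_j-2z_{j-1}$ for $j>1$, with $\nu\ge3$. This matrix has off-diagonal rank one and satisfies the hypothesis for every $\varepsilon<1$.

Scale its rows by $d_j>0$. Starting at any index $i$, give $z$ the successive values $1,2,\dots,2^{\nu-3},2^{\nu-3},0$, cyclically, changing sign after index $\nu$. The only nonzero products $d_jz_j(\mathsf Mz)_j$ are $d_i$ and $-4^{\nu-3}d_{i-2}$, with indices taken cyclically. For some $i$ their ratio has magnitude at least $4^{\nu-3}$. So the handicap is at least $(4^{\nu-3}-1)/4$.

## IV. Illustration: the network flow game

In the game of [1, Sec. IV], player $i$ sends a flow $v^{il}_k$ through the battery-powered relay $l$. We allow any fixed numbers of players and relays. Let $f^l_k=\sum_iv^{il}_k$ be the load, and let $X^l_k=\sum_{\tau<k}f^l_\tau$ be the cumulative load. The battery level is affine in $X^l_k$.

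Suppose that the terminal battery weights are proportional to the running ones. In the notation of [1], this means $S^{il}=\sigma^ls^{il}$ with $\sigma^l>0$. Up to terms independent of player $i$'s strategy, the costs are then
$$J^i=\sum_{k<K}\sum_l\Big(\tfrac12t^{il}_k(v^{il}_k)^2+a^{il}_kv^{il}_k+\tfrac12s^{il}\gamma^l_{k+1}(X^l_{k+1})^2\Big),$$
with all $t^{il}_k,s^{il},\gamma^l_k>0$.

The private constraint is
$$v^i_k\in V^i=\Big\{0\le v\le\bar v^i,\ \sum_lv^l\le\tilde c^i\Big\},$$
where $\bar v^i\ge0$ and $\tilde c^i\ge0$. The shared constraints are $f^l_k\le c^l$ and $X^l_K\le h^l$, where $c^l>0$ and $h^l\ge0$. Flows are nonnegative, so the last constraint implies all earlier battery constraints.

The weights $s^{il}$ may differ arbitrarily between players, which is the case that [1] identifies as outside the potential approach of [3]. The terminal weights in the numerical instance of [1] are not proportional, so that particular instance is not covered.

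**Theorem 4.** *For fixed numbers of players and relays, this game has a GOLNE, and one can be computed exactly in time polynomial in $L$.*

*Proof.* Consider the system with $X_0=0$ and
$$\begin{aligned}
&v^i_k=\arg\min_{v\in V^i}\sum_l\Big(\tfrac12t^{il}_k(v^l)^2+\big(a^{il}_k+s^{il}(Y^l_k+\pi^l_k)\big)v^l\Big),\\
&0\le\pi^l_k\perp c^l-f^l_k\ge0,\\
&X_{k+1}=X_k+f_k,\qquad Y^l_k=Y^l_{k+1}+\gamma^l_{k+1}X^l_{k+1}.
\end{aligned}\tag{6}$$
Together with $0\le Y_K\perp h-X_K\ge0$, these are the players' KKT conditions, with multipliers $s^{il}\pi^l_k$ and $s^{il}Y^l_K$. We first replace the terminal condition by
$$Y^l_K=H\max(0,X^l_K-h^l),\qquad H>0. \tag{7}$$

*Existence.* Choose $\Pi>0$ larger than every $-a^{il}_k/s^{il}$. No player uses a relay whose price $Y^l_k+\pi^l_k$ is at least $\Pi$.

Given admissible private flows and $\pi$ with entries in $[0,\Pi]$, compute $X$ and $Y\ge0$ from the recursions and (7). Update $v$ by the first line of (6), and update $\pi$ by projecting $\pi+f-c$ onto $[0,\Pi]$. This map has a fixed point by Brouwer's theorem.

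At a fixed point, $\pi^l_k=\Pi$ would give $f^l_k=0<c^l$, which is impossible. So (6) and (7) hold. In any solution $Y^l_K<\Pi$, since otherwise relay $l$ is never used and (7) gives $Y^l_K=0$.

*A stage inequality.* Compare two solutions of one stage. For a set $U$ of relays, write $f(U)=\sum_{l\in U}f^l$, and similarly for other vectors. Let
$$U=\{l:\Delta Y^l_k>0\},\qquad U'=\{l:\Delta(Y^l_k+\pi^l_k)>0\}.$$
Player $i$'s flow $v^{il}$ is a nonincreasing function of $s^{il}(Y^l_k+\pi^l_k)+\eta$, where $\eta\ge0$ is the multiplier of its total-flow constraint.

If $\Delta\eta\ge0$, then $\Delta v^i(U')\le0$ termwise. If $\Delta\eta<0$, the subtracted solution saturates that constraint, so $\sum_l\Delta v^{il}\le0$. Since $\Delta v^{il}\ge0$ outside $U'$, again $\Delta v^i(U')\le0$. This is a gross-substitutes argument in the sense of [19].

Complementarity gives $\Delta\pi^l_k\Delta f^l_k\ge0$. Hence $\Delta f^l_k\le0$ on $U\setminus U'$ and $\Delta f^l_k\ge0$ on $U'\setminus U$. Therefore
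$$\Delta f_k(U)\le\Delta f_k(U')\le0 . \tag{8}$$

*Uniqueness under distortions.* Regard (6) and (7) as a chain with outputs $f_k$. Its shared coordinates are all the $Y^l_k$ and all the sums $X_k(U)$. Distortions are strictly increasing, so they preserve the signs of differences in these coordinates.

For two solutions of one distorted chain, the sets $U_k=\{l:\Delta Y^l_k>0\}$ are thus well defined. Within stage $k$,
$$\Delta X_{k+1}(U_{k+1})\le\Delta X_{k+1}(U_k)\le\Delta X_k(U_k).$$
The second inequality is (8). The first follows from $\gamma^l_{k+1}\Delta X^l_{k+1}=\Delta Y^l_k-\Delta Y^l_{k+1}$, and it is strict if $U_{k+1}\ne U_k$.

So $\Delta X_k(U_k)$ starts at zero, is never positive, and stays negative once it is negative. By (7), $\Delta X^l_K>0$ for every $l\in U_K$. It follows that $U_K$ is empty and that no inequality was strict. Hence every $U_k$ is empty.

Exchanging the two solutions gives $\Delta Y=0$, then $\Delta X=0$ and $\Delta f=0$. Thus $\mathcal N_1\le1$, and Lemma 1 produces a list containing the true loads in time polynomial in $L$ and $\log H$. Given candidate loads, $X$ and $Y$ are determined. Each stage is then a problem of fixed size, which tests the candidate and recovers $v$ and $\pi$.

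*Removing the penalty.* Fix the active sets of the solution found. Require $X^l_K=h^l$ and $Y^l_K\ge0$ at the relays where its $Y^l_K$ is positive. Require $Y^l_K=0$ and $X^l_K\le h^l$ at the others.

This is a rational linear system of length polynomial in $L$, independent of $H$. Our solution satisfies it up to an error of $\Pi/H$. By Farkas' lemma and the size bounds of [16, Ch. 10], the system is feasible once $\log H$ exceeds a suitable polynomial in $L$. Choose such an $H$ at the outset. Linear programming then gives an exact GOLNE. ∎

## V. Conclusions

In fixed dimension, the equilibria of a constrained LQ difference game can be listed exactly in time controlled by the number of equilibria under small distortions. For generic time-invariant plants with at least two players, each having fewer constraints than controls, robust uniqueness under changes of the cost weights already gives polynomial time.

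The exponents are large, and we make no claim about practical speed. We have not extended Theorem 2 to players whose controls can all saturate, and we have not removed the margin from Theorem 3. Removing that margin would settle the fixed-bandwidth question of [11] in full.
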